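# THE PHASE TRANSITION OF $\ell_{1-2}$ MINIMIZATION AND ITS GAIN FROM COHERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements $\ell_1-\ell_2$ minimization needs, and how many it saves over basis pursuit. The signal has $s\asymp n$ spikes of Gaussian magnitude. The sensing matrix is Gaussian, and its columns may have any well-conditioned covariance or form clusters of nearly parallel vectors. We prove that there is a sharp threshold. Below it, the signal is not even a stationary point. Above it, the signal is the only stationary point, and the difference of convex functions algorithm (DCA) reaches it exactly from any start after $O(\log n)$ linear programs. The threshold is lower than that of basis pursuit by an amount of order $\sqrt{s/(1-\mu)}$, where $\mu$ is the coherence. Thus the saving is of order $\sqrt s$ for incoherent matrices and grows to a fixed fraction of all measurements when $1-\mu\asymp1/s$. We compute it explicitly at both ends. The results hold for $1-\mu\ge C/s$, and this range is optimal up to a logarithm, since beyond it there can be exponentially many local minimizers.

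**Key words.** $\ell_{1-2}$ minimization, compressed sensing, phase transition, coherence, statistical dimension, difference of convex functions algorithm

**AMS subject classifications.** 90C26, 94A12, 60D05

## 1. Introduction.

Compressed sensing seeks a sparse vector $\bar x\in\mathbb R^n$ from data $b=A\bar x$, where $A$ has $m<n$ rows. The benchmark method is basis pursuit (BP):

$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=b.\tag{1.1}$$

For Gaussian $A$ its performance is known exactly. It passes from failure to success in a window of $O(\sqrt n)$ measurements around a computable threshold [1, 4].

Yin, Lou, He and Xin [22] studied the non-convex alternative

$$\min_x F(x):=\|x\|_1-\alpha\|x\|_2\quad\text{subject to}\quad Ax=b\tag{1.2}$$

with $\alpha=1$. The metric comes from [5], and larger weights were proposed in [12]. In the experiments of [22], the DCA beat BP on every type of matrix. On highly coherent matrices it also beat all the other non-convex solvers tested. Yet the restricted isometry condition proved there is more restrictive than the one for BP, and the paper ends by asking why $\ell_{1-2}$ improves on $\ell_1$ so robustly.

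Later work shows that $\ell_{1-2}$ is no worse than $\ell_1$. Yin and Xin [23] proved that if BP recovers all signals on a given support, so does the DCA. Tran and Webster [21] proved that the null space property of BP suffices for global minimizers of (1.2), and that its strict inequality can be relaxed for signals of unequal heights. Bounds under restricted eigenvalue conditions appear in [9]. These results do not quantify a saving in measurements, and (1.2) is NP-hard in general [15].

More is known for other penalties. Khajehnejad, Xu, Avestimehr and Hassibi [10] proved that two-step reweighted $\ell_1$ minimization passes the BP threshold for i.i.d. Gaussian matrices, without locating the new threshold. Thresholds for separable non-convex penalties have been studied by message passing and the replica method [17, 24]. Uniqueness of stationary points is known under restricted strong convexity, with sample sizes specified up to constants [11].

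In this paper, we answer the question of [22] for Gaussian matrices with correlated columns. Let $\mu$ be the largest correlation between two columns. We suppose that a fixed fraction of the spikes have an inactive neighbor at a comparable level of coherence; Assumption 2.1 gives the precise conditions. For $1\lesssim\alpha/\sqrt{1-\mu}\le c\sqrt n$ we prove the following.

* Problem (1.2) has a sharp threshold $m_\alpha$. Below it, $\bar x$ is not stationary. Above it, $\bar x$ is the only stationary point, and the DCA finds it in at most $\lceil\log_2n\rceil+2$ steps (Theorems 2.1 and 3.1). So local optimality, global optimality and efficient recovery set in together.
* The success curve of (1.2) is that of BP, moved toward fewer measurements by

$$m_0-m_\alpha\asymp\alpha\sqrt{\frac{s}{1-\mu}},\tag{1.3}$$

  where $m_0$ is the BP threshold (Theorem 2.2).
* For $\alpha=1$ we find the exact constant in (1.3) for independent columns, and an explicit improved phase boundary for pairs of columns with $1-\mu\asymp1/s$ (Theorem 4.1).

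When $1-\mu=o(1/(n\log n))$, exponentially many local minimizers appear (Theorem 4.2). To our knowledge, these are the first exact thresholds for $\ell_{1-2}$, and the first proof that its advantage over BP increases with coherence.

Two effects explain the results. First, near $\bar x$ the term $-\|x\|_2$ charges about $s^{-1/2}$ for each unit of mass that leaves the support. Nearly parallel columns allow a great deal of mass to move with little change in the data, and we show that the critical error directions of BP do move that much. This gives (1.3). Second, these directions push the smallest spikes through zero. The resulting kinks of the $\ell_1$ norm outweigh the concavity of $-\|x\|_2$ at every scale, which excludes other stationary points.

Our tools are Gordon's inequality [8], as used in [3, 16, 19], and conic integral geometry [1, 7, 13]. Localization by strong concavity of Gordon's auxiliary problem is familiar from the analysis of the lasso [2, 14, 20]. The distribution of the small spikes also plays a role in [10].

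Section 2 establishes the threshold and the gain. Section 3 treats the DCA. Section 4 gives examples and shows where the theory ends. Section 5 contains concluding remarks.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $r_+=\max\{r,0\}$, and $e_j$ for the coordinate vectors. The restriction of $x$ to an index set $T$ is $x_T$, and $A_T$ consists of the corresponding columns. The projection onto a closed convex cone $K$ is $\Pi_K$, and $K^\circ$ is the polar cone. Throughout, $g\sim\mathcal N(0,I_n)$, and $X,X',X_j$ are independent standard normal variables.

## 2. Theory of the Phase Transition.

### 2.1. Preliminaries.

Let $\Sigma$ be an $n\times n$ positive definite matrix with unit diagonal, and put

$$D=\Sigma^{1/2},\qquad\kappa=\|D^{-1}\|\ge1,\qquad\mu=\max_{i\ne j}|\Sigma_{ij}|.$$

The sensing matrix is $A=GD$, where $G\in\mathbb R^{m\times n}$ has independent standard normal entries. Fix a sign vector $\sigma\in\{0,\pm1\}^n$ with support $\Lambda$ of size $s$. The signal is $\bar x_j=\sigma_j|X_j|$, independent of $G$ and $g$. We write $u=\bar x/\|\bar x\|$.

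**Definition 2.1.** *A point $x$ of a convex feasible set is stationary for $F$ if, for some subgradient $y\in\partial\|x\|$, it minimizes $\|\cdot\|_1-\alpha\langle y,\cdot\rangle$ over that set.*

This is the usual first-order condition, and every local minimizer satisfies it.

**Definition 2.2.** *A vector $v$ is admissible if it is supported in $\Lambda$ and $\|v\|\le\sqrt s/2$. For such $v$, let*

$$f_v(h)=\langle\sigma-v,h\rangle+\|h_{\Lambda^c}\|_1,\qquad\mathcal C_v=\{h:f_v(h)\le0\},\qquad K_v=D\mathcal C_v,$$

$$Z_v=\|\Pi_{K_v}g\|^2,\qquad\delta(v)=\mathbb E_gZ_v,\qquad\pi_v(m)=\mathbb P_G(\ker A\cap\mathcal C_v=\{0\}).$$

*We set $m_0=\delta(0)$ and $m_\alpha=\delta(\alpha u)$.*

The function $f_{\alpha u}$ is the directional derivative of $F$ at $\bar x$, and $\delta(v)$ is the statistical dimension of $K_v$. The probability that BP recovers $\bar x$ is $\pi_0(m)$. Real arguments of $\pi_v$ are rounded down.

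**Assumption 2.1.** *For a fixed constant $B$:*

*(a) $\|\Sigma\|\le B$.*

*(b) At least $m_0+n/B$ eigenvalues of $\Sigma$ are at least $1/B$.*

*(c) There are $I\subseteq\Lambda$ with $|I|\ge n/B$ and an injection $i\mapsto i'$ from $I$ to $\Lambda^c$ such that $h^{\mathsf T}\Sigma h\le B\kappa^{-2}\|h\|^2$ on the span of $\{e_i-e_{i'}:i\in I\}$.*

Part (b) says that BP needs fewer measurements than the effective rank of $\Sigma$. Part (c) says that the ill-conditioning, if there is any, is realized by neighbors of the active columns. It implies

$$s\ge n/B,\qquad\kappa^{-2}\le1-\mu\le B\kappa^{-2}.$$

Section 4.1 verifies the assumption for well-conditioned covariances and for clustered ones of arbitrarily high coherence.

In Sections 2 and 3 we suppose that Assumption 2.1 holds and that

$$1\le\alpha\kappa\le c_0\sqrt n.\tag{2.1}$$

Positive constants $c,C,\beta$, and those implicit in $O(\cdot)$, depend only on $B$. The constant $c_0=c_0(B)>0$ is chosen last, small in terms of the others. We take $n$ large. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly for fixed $B$.

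We use four known facts.

**(F1)** [8; 3, Section 3] For nonempty $S\subseteq\mathbb R^n\setminus\{0\}$, let $\omega(S)=\mathbb E\sup_{h\in S}\langle g,Dh\rangle/\|Dh\|$. For $r>0$, with probability at least $1-e^{-r^2/2}$,
$$\|Ah\|\ge(\sqrt{m-1}-\omega(S)-r)\|Dh\|\quad\text{for all }h\in S.$$

**(F2)** [1, Theorem I] Let $r=\sqrt{8n\log(4/\varepsilon)}$. Then $\pi_v(m)\le\varepsilon$ if $m\le\delta(v)-r$, and $\pi_v(m)\ge1-\varepsilon$ if $m\ge\delta(v)+r$.

**(F3)** [1, 13; see 7, Section 1] There is a random variable $V_v\in\{0,\dots,n\}$, with mean $\delta(v)$ and variance at most $2n$, such that $Z_v$ has the law of a chi-squared variable with $V_v$ degrees of freedom, and
$$\mathbb P(V_v\le m-1)\le\pi_v(m)\le\mathbb P(V_v\le m).$$

**(F4)** [18, pp. 258–259] Almost surely, if $\ker A$ meets $\mathcal C_v\setminus\{0\}$, then it meets the interior $\{f_v<0\}$.

The function $f_v$ is the support function of the polytope
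$$S_v=\{q:q_\Lambda=(\sigma-v)_\Lambda,\ \|q_{\Lambda^c}\|_\infty\le1\}.$$
Hence $K_v^\circ$ is generated by $D^{-1}S_v$. Moreau's decomposition gives $k_v\in\mathcal C_v$, $t_v\ge0$ and $q_v\in S_v$, depending on $g$, such that

$$\Pi_{K_v}g=Dk_v,\qquad D(g-Dk_v)=t_vq_v,\qquad t_v\langle q_v,k_v\rangle=t_vf_v(k_v)=0.\tag{2.2}$$

With $Q(k)=2\langle g,Dk\rangle-\|Dk\|^2$, we have $Z_v=Q(k_v)=\max_{\mathcal C_v}Q$.

**Lemma 2.1.** *Let $v,v'$ be admissible and $M=\kappa\|v'-v\|\|g\|/\sqrt n$. Then*

*(a) $Q(k)\le Z_v+2t_vf_v(k)-\|D(k-k_v)\|^2$ for every $k\in\mathbb R^n$.*

*(b) $\|k_v\|\le\kappa\|g\|$ and $t_v\le C\|g\|/\sqrt n$.*

*(c) $|Z_{v'}-Z_v-2t_v\langle v'-v,k_v\rangle|\le CM^2$ and $\|D(k_{v'}-k_v)\|\le CM$.*

See the appendix for the proof.

### 2.2. Critical error directions.

The vector $k_0$ models the error of BP at its threshold. By Lemma 2.1(b), its $\ell_1$ norm is at most of order $\kappa n$. We first show that it places this much mass off the support.

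**Lemma 2.2.** $\mathbb E\|(k_0)_{\Lambda^c}\|_1\ge c\kappa n$.

*Proof.* For $i\in I$, put $h_i=\kappa\sigma_i(e_{i'}-e_i)$. Then $f_0(h_i)=0$. Assumption 2.1(c) and duality give

$$\Big\|\sum_ia_iDh_i\Big\|^2\le2B\sum_ia_i^2,\qquad\sum_i\langle Dh_i,z\rangle^2\le2B\|z\|^2\tag{2.3}$$

for all $a$ and $z$. Let $W$ be the span of the columns of $D$ with indices outside $\{i':i\in I\}$. Write $g=g_1+g_2$ with $g_1\in W$ and $g_2\perp W$. The variables
$$\xi_i=\langle Dh_i,g_2\rangle=\kappa\sigma_i\langle De_{i'},g_2\rangle$$
are centered Gaussian and independent of $g_1$. Their variances lie in $[1,2B]$, by (2.3) and because $\operatorname{dist}(De_{i'},W)\ge1/\kappa$.

Define $\tilde k$ by $D\tilde k=\Pi_{K_0}g_1$, and put $\tilde Z=\|D\tilde k\|^2$. Then $\mathbb EQ(\tilde k)=\mathbb E\tilde Z$. Set
$$\gamma_i=\langle Dh_i,g_1-D\tilde k\rangle,\qquad a_i=(\gamma_i+\xi_i)_+/(2B).$$
The vector $\tilde k+\sum a_ih_i$ lies in $\mathcal C_0$. Evaluating $Q$ there and using (2.3), we get
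$$Z_0\ge Q(\tilde k)+\frac1{2B}\sum_i(\gamma_i+\xi_i)_+^2.$$
Also by (2.3), $\mathbb E\sum\gamma_i^2\le2Bn\le2B^2|I|$. So the expected number of $i$ with $|\gamma_i|\le2B$ is at least $|I|/2$. Given $g_1$, each such term of the sum has expectation at least $\mathbb E(X-2B)_+^2$. Therefore $\mathbb E(Z_0-\tilde Z)\ge cn$.

On the other hand, $k_0$ is a competitor in the maximization that defines $\tilde Z$. Hence
$$Z_0-\tilde Z\le2\langle g_2,Dk_0\rangle=\frac2\kappa\sum_i\sigma_i(k_0)_{i'}\xi_i.$$
For any $R>0$, the Cauchy–Schwarz inequality and $\mathbb E\|k_0\|^2\le\kappa^2n$ now give
$$c\kappa n\le R\,\mathbb E\|(k_0)_{\Lambda^c}\|_1+\kappa\sqrt n\Big(\sum_i\mathbb E(|\xi_i|-R)_+^2\Big)^{1/2}.$$
For large $R=R(B)$, the last term is at most half the left side. $\square$

Next we show that the critical direction for (1.2) shrinks a fixed proportion of the small spikes, at each scale. This requires an argument because the direction depends on the spikes.

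**Lemma 2.3.** *There is $\beta\in(0,1)$ such that the following event $\mathcal E$ has probability at least $1-e^{-c\sqrt n}$ over $(\bar x,g)$.*

*(a) $\|g\|\le2\sqrt n$ and $\|\bar x\|\ge\sqrt s/2$.*

*(b) For every $v$ supported in $\Lambda$ with $\|v\|\le\alpha$, we have $t_v\ge\beta$ and $-\langle\sigma,k_v\rangle\ge2\beta\kappa n$.*

*(c) For every $p\in[n^{-1/2},1]$, at least $cpn$ indices $j\in\Lambda$ satisfy $|\bar x_j|\le p$ and $-\sigma_j(k_{\alpha u})_j\ge\beta\kappa/2$.*

*Proof.* Part (a) fails with probability at most $e^{-cn}$, and we work on it.

(b) The function $g\mapsto\|(k_0)_{\Lambda^c}\|_1$ is $\kappa\sqrt n$-Lipschitz. By Lemma 2.2, Gaussian concentration and $f_0(k_0)\le0$,
$$-\langle\sigma,k_0\rangle\ge\|(k_0)_{\Lambda^c}\|_1\ge c\kappa n$$
except with probability $e^{-cn}$. Let $P$ project onto the eigenvectors in Assumption 2.1(b). Since $\mathbb E\|Dk_0\|^2=m_0$, concentration also gives $\|Pg\|-\|Dk_0\|\ge c\sqrt n$ except with probability $e^{-cn}$.

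By Lemma 2.1(c), $\|D(k_v-k_0)\|\le C\alpha\kappa\le Cc_0\sqrt n$ whenever $\|v\|\le\alpha$. For small $c_0$, the lower bounds on $-\langle\sigma,k_0\rangle$ and $\|Pg\|-\|Dk_0\|$ thus hold for all these $k_v$, with $c$ halved. Finally, (2.2) gives
$$\|Pg\|-\|Dk_v\|\le\|P(g-Dk_v)\|\le\sqrt B\,t_v\|q_v\|\le2\sqrt{Bn}\,t_v.$$
This proves (b), which depends only on $g$.

(c) Fix such a $g$ and a dyadic number $p\in[n^{-1/2}/2,1]$. Let $J=\{j\in\Lambda:|\bar x_j|\le p\}$. Indices belong to $J$ independently, with probability between $p/2$ and $p$.

Form $x'$ from $\bar x$ by replacing each magnitude on $J$ with a fresh sample of $|X|$ conditioned to exceed $p$. The conditional law of $x'$ given $J$ does not depend on $J$, so $x'$ and $J$ are independent. Put $u'=x'/\|x'\|$ and
$$T=\{j\in\Lambda:-\sigma_j(k_{\alpha u'})_j\ge\beta\kappa\}.$$
By (b) and Lemma 2.1(b), $2\beta\kappa n\le\beta\kappa n+2\kappa\sqrt{n|T|}$. Hence $|T|\ge\beta^2n/4$.

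The set $T$ is independent of $J$, and the fresh samples are sub-Gaussian uniformly in $p$. By the Chernoff and Bernstein inequalities, except with probability $Ce^{-cpn}$,
$$|T\cap J|\ge\beta^2pn/16,\qquad|J|\le2pn,\qquad\|\bar x-x'\|^2\le Cpn.$$
Then $\|u-u'\|\le C\sqrt p$, and Lemma 2.1(c) yields
$$\|k_{\alpha u}-k_{\alpha u'}\|\le C\alpha\kappa^2\sqrt p\le Cc_0\kappa\sqrt{pn}.$$
For small $c_0$, these vectors differ by more than $\beta\kappa/2$ in at most $\beta^2pn/32$ coordinates. The remaining indices of $T\cap J$ have the required property. A union bound over dyadic $p$, followed by rounding down to a dyadic number, proves (c). $\square$

We now define a set that contains the error of every stationary point. Let $d(h)=\min\{1,\|h\|/\|\bar x\|\}$ and

$$H=\Big\{h\ne0:\ \|\bar x+h\|_1-\|\bar x\|_1-\alpha\langle u,h\rangle\le\alpha\|h\|\Big(\frac1n+4d(h)\Big)\Big\}.\tag{2.4}$$

Every $x\in\mathbb R^n$ and $y\in\partial\|x\|$ satisfy $\|y-u\|\le2d(x-\bar x)$. So for nonzero $h\notin H$,

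$$\|\bar x+h\|_1-\|\bar x\|_1-\alpha\langle y,h\rangle>\alpha\|h\|\Big(\frac1n+4d(h)-2d(x-\bar x)\Big).\tag{2.5}$$

**Lemma 2.4.** *If $x\ne\bar x$ is stationary on a convex feasible set containing $\bar x$, then $x-\bar x\in H$. If*

$$\ker A\cap H=\emptyset,\tag{2.6}$$

*then $\bar x$ is the unique global minimizer and the unique stationary point of (1.2).*

*Proof.* Let $x=\bar x+h$ with $0\ne h\notin H$. The right side of (2.5) is positive, so $\bar x$ has a smaller value of $\|\cdot\|_1-\alpha\langle y,\cdot\rangle$ than $x$ for each $y\in\partial\|x\|$. Thus $x$ is not stationary. Since $\|x\|-\|\bar x\|\le\langle y,h\rangle$, we also obtain $F(x)>F(\bar x)$. $\square$

The main step is to show that, as far as Gaussian width is concerned, $H$ reduces to one convex cone close to $\mathcal C_{\alpha u}$.

**Proposition 2.1.** *There is a constant $C_*$ such that, with*
$$v_*=\alpha\Big(u-C_*\frac{\log n}{n}\sigma\Big),$$
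*every $h\in H\setminus\mathcal C_{v_*}$ satisfies, on $\mathcal E$,*
$$\frac{\langle g,Dh\rangle_+^2}{\|Dh\|^2}\le Z_{\alpha u}-c\sqrt n\log n.$$

*Proof.* Lemma 2.3(b) implies $Z_{\alpha u}\ge\|k_{\alpha u}\|^2/\kappa^2\ge4\beta^2n$, so we may assume $\langle g,Dh\rangle>0$. Write $h=\tau k$ with $\tau=\|Dh\|^2/\langle g,Dh\rangle$. The quantity to be bounded is then $Q(k)=\|Dk\|^2\le4n$. In particular, $\|k\|\le2\kappa\sqrt n$. Put $r=\min\{1,\tau\kappa\}$, so that $d(h)\le Cr$.

We have the exact identity

$$\|\bar x+h\|_1-\|\bar x\|_1-\alpha\langle u,h\rangle=f_{\alpha u}(h)+2\sum_{j\in\Lambda}(-\sigma_jh_j-|\bar x_j|)_+.\tag{2.7}$$

Dividing the inequality in (2.4) by $\tau$ and using (2.1) gives
$$f_{\alpha u}(k)\le C+Cc_0rn-2\sum_{j\in\Lambda}(-\sigma_jk_j-|\bar x_j|/\tau)_+.$$
Since $\beta\le t_{\alpha u}\le C$, Lemma 2.1(a) yields

$$Q(k)\le Z_{\alpha u}+C+Cc_0rn-Y,\tag{2.8}$$

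where
$$Y=\kappa^{-2}\|k-k_{\alpha u}\|^2+4\beta\sum_{j\in\Lambda}(-\sigma_jk_j-|\bar x_j|/\tau)_+.$$

Suppose first that $\|h\|\ge\log n$. Then $r\ge\log n/(2\sqrt n)$, and Lemma 2.3(c) applies with $p=\beta r/4$. Each index $j$ that it supplies has $|\bar x_j|/\tau\le\beta\kappa/4$. Consequently,
$$|k_j-(k_{\alpha u})_j|\ge\beta\kappa/8\qquad\text{or}\qquad-\sigma_jk_j-|\bar x_j|/\tau\ge\beta\kappa/8.$$
In either case $j$ contributes at least $\beta^2/64$ to $Y$. Thus $Y\ge crn$, and (2.8) proves the claim for small $c_0$.

Suppose next that $\|h\|<\log n$. By (2.4) and (2.7), $f_{\alpha u}(k)\le C_1\alpha\|k\|\log n/\sqrt n$ for a constant $C_1=C_1(B)$. Because $k\notin\mathcal C_{v_*}$,
$$0<f_{v_*}(k)=f_{\alpha u}(k)+C_*\alpha\frac{\log n}n\langle\sigma,k\rangle.$$
With $C_*=2C_1/\beta$, this gives $-\langle\sigma,k\rangle\le\beta\kappa n$. Lemma 2.3(b) then forces $\|k-k_{\alpha u}\|\ge\beta\kappa\sqrt n$. Hence $Y\ge\beta^2n$, and (2.8) again proves the claim. $\square$

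Since $\|v_*-\alpha u\|\le C\alpha\log n/\sqrt n$, Lemma 2.1(b) and (c) also give, for every $g$,

$$|Z_{v_*}-Z_{\alpha u}|\le C\alpha\kappa(\log n)\|g\|^2/n.\tag{2.9}$$

### 2.3. Exact and stable recovery.

Let $\bar k=\mathbb E[t_0k_0]$, a deterministic vector. We call $\bar x$ *typical* if

$$\mathbb P_g(\mathcal E^c)\le n^{-2}\qquad\text{and}\qquad\Big|\langle u,\bar k\rangle-\sqrt{\frac2{\pi s}}\langle\sigma,\bar k\rangle\Big|\le\frac{\log n}{\sqrt n}\|\bar k\|.\tag{2.10}$$

The signal is typical w.h.p. The first condition follows from Lemma 2.3 and Markov's inequality. The second follows from Chebyshev's inequality, because $\langle\bar x,\bar k\rangle$ has mean $\sqrt{2/\pi}\langle\sigma,\bar k\rangle$ and variance at most $\|\bar k\|^2$, while $\mathbb E(\|\bar x\|-\sqrt s)^2\le2$. In the next two theorems, $\bar x$ is fixed and probabilities refer to $A$.

**Theorem 2.1.** *Suppose Assumption 2.1 and (2.1) hold, and let $\bar x$ be typical.*

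*(a) If $m\le m_\alpha-\sqrt n\log n$, then w.h.p. $\bar x$ is not a stationary point of (1.2).*

*(b) If $m\ge m_\alpha+\sqrt n\log n$, then w.h.p. (2.6) holds. In particular, $\bar x$ is the unique stationary point and the unique global minimizer of (1.2).*

*(c) For $m$ as in (b), the following holds w.h.p. for all $\eta\ge0$ and all $b$ with $\|A\bar x-b\|\le\eta$. Every stationary point $x$ of $F$ on $\{x:\|Ax-b\|\le\eta\}$ obeys*
$$\|D(x-\bar x)\|\le\frac{4\eta}{\sqrt m-\sqrt{m_\alpha}}.$$

*Proof.* If $\bar x$ is stationary, then $f_{\alpha u}\ge0$ on $\ker A$. By (F4),

$$\mathbb P(\bar x\text{ is stationary})\le\pi_{\alpha u}(m),\tag{2.11}$$

and (a) follows from (F2).

For $0\neq h\in\mathcal C_{v_*}$ we have $\langle g,Dh\rangle/\|Dh\|\le\sqrt{Z_{v_*}}$. Combining this with (2.9) and Proposition 2.1, we find that on $\mathcal E$,
$$\sup_{h\in H}\frac{\langle g,Dh\rangle}{\|Dh\|}\le\sqrt{Z_{\alpha u}+C\alpha\kappa\log n}.$$
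Off $\mathcal E$ the supremum is at most $\|g\|$, and $\mathbb E\|g\|1_{\mathcal E^c}\le n^{-1/2}$. The cone $K_{\alpha u}$ contains a subspace of dimension $s-1$, so $s-1\le m_\alpha\le n$. Therefore
$$\omega(H)\le\sqrt{m_\alpha}+Cc_0\log n+o(1).$$
Under (b), $\sqrt m-\sqrt{m_\alpha}\ge(\log n)/3$. For small $c_0$, (F1) shows that w.h.p.
$$\|Ah\|\ge\tfrac12(\sqrt m-\sqrt{m_\alpha})\|Dh\|\quad\text{for all }h\in H.$$
Both (b) and (c) follow from Lemma 2.4. For (c), use $\|A(x-\bar x)\|\le2\eta$. $\square$

### 2.4. Gain over basis pursuit.

Let
$$\Gamma=m_0-m_\alpha,\qquad L=\mathbb E\big[t_0\|(k_0)_{\Lambda^c}\|_1\big].$$
The number $L$ involves BP alone. It measures the mass that the critical error of BP places off the support.

**Theorem 2.2.** *Suppose Assumption 2.1 and (2.1) hold, and let $\bar x$ be typical.*

*(a) We have $c\kappa n\le L\le C\kappa n$ and*

$$\Gamma=2\alpha\sqrt{\frac2{\pi s}}\,L+O(\alpha^2\kappa^2+\alpha\kappa\log n).\tag{2.12}$$

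*Consequently,*
$$c\,\alpha\sqrt{\frac s{1-\mu}}\le\Gamma\le C\alpha\sqrt{\frac s{1-\mu}}.$$

*(b) For every $\varepsilon\in(0,1)$, all $n\ge n_0(B,\varepsilon)$ and all $m\ge1$,*
$$\pi_0\big(m+(1-\varepsilon)\Gamma\big)-\varepsilon\le\mathbb P\big(\text{(2.6) holds}\big)\le\mathbb P(\bar x\text{ is stationary})\le\pi_0\big(m+(1+\varepsilon)\Gamma\big)+\varepsilon.$$

*Proof.* (a) By (2.2), $t_0\|(k_0)_{\Lambda^c}\|_1=-t_0\langle\sigma,k_0\rangle$. Thus $L=-\langle\sigma,\bar k\rangle$. Lemma 2.3(b) gives $L\ge c\kappa n$. Lemma 2.1(b) gives $\|\bar k\|\le C\kappa\sqrt n$, and hence $L\le C\kappa n$. Taking expectations in Lemma 2.1(c), we get
$$\Gamma=-2\alpha\langle u,\bar k\rangle+O(\alpha^2\kappa^2).$$
Now (2.10) gives (2.12). Its main term has order $\alpha\kappa\sqrt n$, which dominates the error for small $c_0$.

(b) The middle inequality follows from Lemma 2.4. For the outer ones, it suffices to consider sequences of problems with $n\to\infty$, and we may pass to subsequences.

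If $\alpha\kappa>n^{1/4}$, then $\Gamma\ge cn^{3/4}$. So $\varepsilon\Gamma$ is much larger than the transition windows in Theorem 2.1 and (F2), and these results imply both inequalities.

Assume now that $\alpha\kappa\le n^{1/4}$. By (2.9), $\delta(v_*)=m_\alpha+o(\sqrt n)$. We claim that

$$\mathbb P\big(\text{(2.6) holds}\big)\ge\pi_{v_*}(m)-o(1).\tag{2.13}$$

If $m<m_\alpha-\sqrt{n\log n}$, then $\pi_{v_*}(m)=o(1)$ by (F2). For larger $m$, note that $Z_{\alpha u}\le4n$ on $\mathcal E$. Proposition 2.1 therefore gives
$$\omega(H\setminus\mathcal C_{v_*})\le\sqrt{m_\alpha}-c\log n,$$
unless the set is empty. By (F1), $\ker A$ misses this set w.h.p., which proves (2.13).

It remains to compare $\pi_v$ with $\pi_0$ for $v\in\{\alpha u,v_*\}$. We pass from $Z_v$ to $V_v$ by deconvolution, as in [7]. The gradient of $Z_v$ in $g$ is $2Dk_v$. The Gaussian Poincaré inequality and Lemma 2.1(c) give

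$$\operatorname{Var}(Z_v-Z_0)\le4\,\mathbb E\|D(k_v-k_0)\|^2\le C\alpha^2\kappa^2=o(n).\tag{2.14}$$

Along a subsequence, $\delta(v)/n$ and $m_0/n$ have a common limit $\lambda>0$. By (F3), we may also assume that the laws of $(V_v-\delta(v))/\sqrt n$ and $(V_0-m_0)/\sqrt n$ converge, say to $\mathcal L$ and $\mathcal L_0$.

Conditioning on the number of degrees of freedom shows that $(Z_v-\delta(v))/\sqrt n$ and $(Z_0-m_0)/\sqrt n$ converge in law to $\mathcal L*\mathcal N(0,2\lambda)$ and $\mathcal L_0*\mathcal N(0,2\lambda)$. These limits agree by (2.14). A Gaussian characteristic function has no zeros, so $\mathcal L=\mathcal L_0$.

Since $m_0-\delta(v)=\Gamma+o(\sqrt n)$, (F3) now implies, uniformly in $m$,
$$\pi_0(m+\Gamma-o(\sqrt n))-o(1)\le\pi_v(m)\le\pi_0(m+\Gamma+o(\sqrt n))+o(1).$$
Combine this with (2.11), (2.13) and $\Gamma\ge c\sqrt n$. $\square$

**Remark 2.1.** By (F2), $\pi_0$ rises from $1/4$ to $3/4$ within $O(\sqrt n)$ measurements. So even the smallest gain, $\Gamma\asymp\sqrt n$, raises the success probability by a fixed positive amount at some $m$. If $\alpha\kappa\to\infty$, there are $(1-o(1))\Gamma$ values of $m$ at which w.h.p. BP fails and (2.6) holds.

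**Remark 2.2.** The weight $\alpha=c_0\sqrt n/\kappa$ saves a fixed fraction of the measurements at every level of coherence. This weight has order $\sqrt{s(1-\mu)}$. The choice $\alpha=1$ of [22] is therefore on this scale exactly when $1-\mu\asymp1/s$.

## 3. Computational Approach.

The DCA for the constrained problem [12, 23] is

$$y^l\in\partial\|x^l\|,\qquad x^{l+1}\in\operatorname*{arg\,min}_{Ax=b}\ \|x\|_1-\alpha\langle y^l,x\rangle.\tag{3.1}$$

Each step is a linear program. With $x^0=y^0=0$, the first step is BP. The analyses in [12, 22] identify limit points of the DCA as stationary points. Condition (2.6) gives exact recovery in few steps.

**Theorem 3.1.** *Suppose (2.6) holds. For any $x^0\in\mathbb R^n$ and any choices in (3.1), every subproblem has a solution, and*
$$\|x^l-\bar x\|\le2^{-l}\|\bar x\|\quad(l\ge1),\qquad x^l=\bar x\quad(l\ge\log_2n+2).$$

*Proof.* Put $d_l=d(x^l-\bar x)\le1$. Apply (2.5) with $x=x^l$, $y=y^l$ and $0\ne h\in\ker A$. Its right side is positive when $\|h\|\ge\|\bar x\|$. The subproblem may therefore be restricted to a compact set, and it has a solution.

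If $x^{l+1}\ne\bar x$, take $h=x^{l+1}-\bar x$. The left side of (2.5) is nonpositive, so
$$4d_{l+1}+1/n<2d_l.$$
Thus $d_{l+1}\le d_l/2$ in every case, and $x^{l+1}=\bar x$ whenever $2d_l\le1/n$. $\square$

The DCA therefore attains the threshold of Theorem 2.1 and the success curve of Theorem 2.2. By Theorem 2.1(a), no method that returns a stationary point of (1.2) has a lower threshold. This includes exact global minimization.

## 4. Examples.

### 4.1. Sensing matrices.

**Proposition 4.1.** *Assumption 2.1 holds for every sign pattern, with $B$ independent of $n$, in each of the following cases.*

*(a) The condition number of $\Sigma$ is bounded, and $s/n$ is bounded away from $0$ and $1$.*

*(b) The indices form clusters of a fixed size $J\ge2$, and $B_0^{-1}\Sigma_r\preceq\Sigma\preceq B_0\Sigma_r$. Here $\Sigma_r$ has unit diagonal, entries $r\in[0,1)$ within clusters, and zeros elsewhere. The support meets each cluster at most once, and $s/n\to\rho\in(0,\rho_0(J,B_0))$. In this case $B$ does not depend on $r$.*

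*Proof.* (a) Only $n-m_0\ge cn$ needs proof. Choose $q\in S_0$ with $q_j=\operatorname{sgn}((D^{-1}g)_j)$ off $\Lambda$. Since $D^{-1}q\in K_0^\circ$,
$$\|\Pi_{K_0^\circ}g\|\ge\frac{\langle D^{-1}g,q\rangle}{\kappa\sqrt n}.$$
The right side has mean at least $c\sqrt n$, and $n-m_0=\mathbb E\|\Pi_{K_0^\circ}g\|^2$.

(b) We have $\|\Sigma\|\le B_0J$ and $\kappa^{-2}\ge(1-r)/B_0$. Pair each active index with another index in its cluster. On the span of the differences, $h^{\mathsf T}\Sigma h\le B_0(1-r)\|h\|^2$, which gives Assumption 2.1(c). At least $n/J$ eigenvalues are at least $1/B_0$, so it remains to show $m_0\le n/(2J)$.

Fix $t>0$ and let $z=Dg$. Define $q\in S_0$ as follows. On the cluster of $j\in\Lambda$, let $q$ be constant and equal to $\sigma_j$. On any other cluster $T$, let $q_T=z_T/t$ if $\|z_T\|_\infty\le t$, and $q_T=0$ otherwise. Each block of $\Sigma_r^{-1/2}z$ is Gaussian with covariance at most $B_0I_J$. Summing over clusters and using the Cauchy–Schwarz inequality, we obtain
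$$m_0\le\mathbb E\|g-tD^{-1}q\|^2\le B_0\,\mathbb E\|\Sigma_r^{-1/2}(z-tq)\|^2\le C(J,B_0)\big(s(1+t^2)+ne^{-t^2/4}\big).$$
Choose $t$ large and then $\rho_0$ small. $\square$

### 4.2. Explicit thresholds.

In the *paired model*, $n=2N$ and $\Sigma$ is block diagonal with blocks $\begin{pmatrix}1&\mu\\\mu&1\end{pmatrix}$. The support meets each pair at most once. Define
$$\chi(r)=\mathbb E(X'-r|X|)_+^2=\frac{(1+r^2)\operatorname{arccot}r-r}{\pi},$$

$$\psi(\rho,\theta)=\min_{t\ge0}\Big\{\rho\big(1+t^2+\chi(\theta t)\big)+(1-\rho)\,\mathbb E(|X|-t)_+^2\Big\}.\tag{4.1}$$

The formula for $\chi$ follows by integration in polar coordinates. For $0<\rho<1$, the expression in braces is strictly convex and has a positive minimizer. Hence $\psi$ is strictly decreasing in $\theta\ge0$.

**Theorem 4.1.** *Let $\alpha=1$. The following limits hold in probability.*

*(a) Let $\Sigma=I_n$ and $s/n\to\rho\in(0,1)$. If $t_\rho$ minimizes $\rho(1+t^2)+(1-\rho)\mathbb E(|X|-t)_+^2$, then*
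$$\frac{m_0-m_1}{\sqrt s}\to2\sqrt{\frac2\pi}\,t_\rho^2.$$

*(b) In the paired model, let $s/N\to\rho\in(0,1)$ and $2s(1-\mu)\to\theta^{-2}\in(0,\infty)$. Then*
$$m_0/N\to\psi(\rho,0),\qquad m_1/N\to\psi(\rho,\theta)<\psi(\rho,0).$$
*If $\psi(\rho,0)<1$, there is $\theta_0(\rho)>0$ such that Theorems 2.1 and 2.2 apply for all $\theta\le\theta_0(\rho)$.*

*Proof.* (a) Here $t_0$ minimizes
$$\sum_{j\in\Lambda}(g_j-t\sigma_j)^2+\sum_{j\notin\Lambda}(|g_j|-t)_+^2.$$
The law of large numbers and convexity give $t_0\to t_\rho$ in probability. By Lemma 2.1(b), the convergence also holds in mean square. On $\Lambda$ we have $k_0=g-t_0\sigma$. Therefore
$$L=\mathbb E\big[st_0^2-t_0\langle\sigma,g\rangle\big]=st_\rho^2+o(n),$$
and (2.12) gives the result.

(b) Put $a=\sqrt{(1+\mu)/2}$ and $\nu=\sqrt{(1-\mu)/2}$. If $(y_1,y_2)$ are coordinates in the orthonormal eigenbasis of one pair, the two entries of $Dy$ are $ay_1\pm\nu y_2$. Thus, for $v\in\{0,u\}$,
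$$Z_v=\min_{t\ge0}\sum_{i=1}^N\operatorname{dist}^2(g^{(i)},tY_i),$$
where the $g^{(i)}$ are independent standard normal vectors in $\mathbb R^2$. For an inactive pair, $Y_i=\{a|y_1|+\nu|y_2|\le1\}$. For a pair containing $j\in\Lambda$, after reflecting coordinates,
$$Y_i=\{ay_1+\nu y_2=1-|v_j|,\ \ -|v_j|\le2\nu y_2\le2-|v_j|\}.$$

Take $v=u$. Then $\nu\to0$ and $|v_j|/(2\nu)\to\theta|X_j|$ in probability. For fixed $t>0$, the two kinds of squared distance converge to
$$(|g^{(i)}_1|-t)_+^2\qquad\text{and}\qquad(g^{(i)}_1-t)^2+(-g^{(i)}_2-t\theta|X_j|)_+^2.$$
They are bounded by $C(t^2+\|g^{(i)}\|^2)$, so they converge in mean. By the law of large numbers, the sum divided by $N$ converges to the expression in (4.1).

The sum is convex in $t$, and the limit has a unique positive minimizer. So the minima converge as well. Since $Z_u\le\|g\|^2$, we may take expectations in $g$, and we obtain $m_1/N\to\psi(\rho,\theta)$. For $v=0$, the same argument gives $m_0/N\to\psi(\rho,0)$ whenever $\mu\to1$.

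If $\psi(\rho,0)<1$, Assumption 2.1 holds with $B=B(\rho)$, because $N$ eigenvalues equal $1+\mu$. Finally, $\kappa/\sqrt n\to\theta\sqrt\rho$, so (2.1) holds for small $\theta$. $\square$

**Remark 4.1.** For independent columns, $\ell_{1-2}$ has the same limiting Donoho–Tanner curve as BP. The gain is of second order, but it is not small at moderate sizes. For $n=256$ and $s=17$, the BP threshold is about $64$, the number of rows in the Gaussian tests of [22]. Here $t_\rho\approx1.29$, and the leading term in (a) is about $11$ measurements.

### 4.3. Spurious local minimizers.

For $\alpha=1$, condition (2.1) amounts to $1-\mu\ge C/n$. We now show that it cannot be relaxed by more than a logarithmic factor.

**Theorem 4.2.** *Consider the paired model with $\alpha=1$, $m=\lfloor N/2\rfloor$ and $s/N\to\rho$, where $\rho>0$ is sufficiently small. If $(1-\mu)n\log n\to0$, then w.h.p. BP recovers $\bar x$, while (1.2) has at least $2^{s/4-2}$ strict local minimizers.*

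*Proof.* For small $\rho$ we have $m_0/N\to\psi(\rho,0)<1/2$, so BP succeeds by (F2). Below, constants may depend on $\rho$. We keep $a$ and $\nu$ from the previous proof, so that $\nu\sqrt{N\log N}\to0$.

Let $z^+,z^-\in\mathbb R^N$ be the sums and differences of $z$ over pairs. Then
$$Az=aG_1z^++\nu G_2z^-,$$
with independent standard Gaussian $m\times N$ matrices $G_1,G_2$. W.h.p. their $m$ singular values lie in $[c\sqrt N,C\sqrt N]$. For small $\rho$, the robust null space property of Gaussian matrices [6, Theorems 4.25, 6.13 and 9.2] gives, w.h.p.,

$$\|\bar x^++w\|_1-\|\bar x\|_1\ge c\sqrt N\|w\|-C\|G_1w\|\quad\text{for all }w\in\mathbb R^N.\tag{4.2}$$

Let $\Lambda_1=\{j:|\bar x_j|\ge1\}$. Fix a signal with $|\Lambda_1|\ge s/4$, $\|\bar x\|\le C\sqrt N$ and $\|\bar x\|_\infty\le C\sqrt{\log N}$. These properties hold w.h.p. Write $j'$ for the partner of $j$. Fix $T\subseteq\Lambda_1$ with $|T|\ge|\Lambda_1|/2$, put $E=T\cup\{j':j\in\Lambda_1\setminus T\}$, and consider

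$$\min_zF(z)\quad\text{subject to}\quad Az=b,\quad z_E=0.\tag{4.3}$$

*The restricted minimizer.* Move the entries of $\bar x$ on $T$ to their partners. This preserves $F$ and creates a residual of norm at most $C\nu N$. The columns outside $E$ include one from each pair, so $A_{E^c}$ has smallest singular value at least $c\sqrt N$. Correcting the residual gives a feasible point of (4.3) with value at most $F(\bar x)+C\nu N$.

Let $z$ be any feasible point with at most this value. Put $w=z^+-\bar x^+$. Let $R$ be the sum of $\min\{|z_j|,|z_{j'}|\}$ over the pairs whose entries have opposite signs. Then
$$\|z\|_1=\|z^+\|_1+2R,\qquad\|z\|\le\|\bar x\|+\|w\|+\sqrt2R.$$
Since $aG_1w=-\nu G_2(z-\bar x)^-$, (4.2) implies
$$C\nu N\ge F(z)-F(\bar x)\ge(2-\sqrt2)R+(c\sqrt N-1)\|w\|-C\nu\sqrt N\big(\sqrt N+\|w\|+R\big).$$
Hence $R+\sqrt N\|w\|\le C\nu N$, so $\|w\|=o(1)$ and $\|z\|\le C\sqrt N$. In particular, (4.3) has a minimizer $z$, and $|z_{j'}|\ge1/2$ for every $j\in E$.

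*The multiplier.* The first-order condition for (4.3) provides $y\in\mathbb R^m$ with
$$A_{E^c}^{\mathsf T}y\in\partial\|z_{E^c}\|_1-z_{E^c}/\|z\|.$$
The entries of this vector lie in $[-1,1]$, so $\|y\|\le C$. For $j\in E$,
$$|\langle A_{j'},y\rangle|=1-|z_{j'}|/\|z\|\le1-c/\sqrt N.$$
Write $A_j=\mu A_{j'}+2a\nu\,\xi_j$ for $j\in E$. The $\xi_j$ are independent standard normal vectors, independent of $A_{E^c}$. Problem (4.3) depends on them only through $\zeta=\sum_{j\in T}\bar x_j\xi_j$. So $z$ and $y$ can be chosen as measurable functions of $(A_{E^c},\zeta)$, set to zero when they do not exist.

Given these data, $\xi_j$ is Gaussian with mean $\bar x_j\zeta/\|\bar x_T\|^2$ and covariance at most the identity. We have $\|\bar x_T\|\ge c\sqrt N$, and w.h.p. $\|\zeta\|\le C\sqrt N\|\bar x_T\|$. A union bound gives $\max_{j\in E}|\langle\xi_j,y\rangle|\le C\sqrt{\log N}\|y\|$ w.h.p. Therefore

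$$\max_{j\in E}|\langle A_j,y\rangle|\le1-c/\sqrt N+C\nu\sqrt{\log N}<1.\tag{4.4}$$

*Local minimality.* Let $0\ne h\in\ker A$. The directional derivative satisfies
$$F'(z;h)=F'(z;h)-\langle A^{\mathsf T}y,h\rangle\ge\sum_{j\in E}\big(1-|\langle A_j,y\rangle|\big)|h_j|.$$
By (4.4), it is positive if $h_E\ne0$. Suppose $h_E=0$. The function $\|z+th\|_1$ is affine for small $t\ge0$. The function $\|z+th\|$ is strictly convex, since $Az=b\ne0$ prevents $h$ from being parallel to $z$. Thus $F'(z;h)=0$ would contradict minimality in (4.3).

So $F'(z;\cdot)$ is positive on the unit sphere of $\ker A$. Since $F(z+h)=F(z)+F'(z;h)+O(\|h\|^2)$, the point $z$ is a strict local minimizer of (1.2).

Different sets $T$ give different points, because $T=\{j\in\Lambda_1:z_j=0\}$. There are at least $2^{|\Lambda_1|-1}$ choices of $T$, and each succeeds with probability $1-o(1)$, uniformly in $T$. By Markov's inequality, w.h.p. at least half of them succeed. $\square$

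## 5. Concluding Remarks.

For the correlated Gaussian matrices studied here, $\ell_{1-2}$ improves on $\ell_1$ by charging for the mass that BP moves off the support, and coherence increases that mass. The saving has order $\sqrt{s/(1-\mu)}$ and reaches a fixed fraction of the measurements at $1-\mu\asymp1/s$. Throughout this range, there are no spurious stationary points above the threshold, and the DCA realizes the whole saving. At substantially higher coherence, the problem can have exponentially many local minimizers.

The proofs use Gaussian rows, linear sparsity and the presence of small spikes. They do not cover the oversampled cosine matrices of [22] themselves, whose rows are not Gaussian and whose covariance is much closer to singular than their coherence suggests. Extending the theory to those matrices remains open, as does finding the largest valid $\theta_0(\rho)$ in Theorem 4.1.

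## Appendix: Proof of Lemma 2.1.

(a) Expanding the square and using (2.2), we have

$$Q(k)=Z_v+2t_v\langle q_v,k\rangle-\|D(k-k_v)\|^2.\tag{A.1}$$

The claim follows from $\langle q_v,k\rangle\le f_v(k)$.

(b) Both $Dk_v$ and $g-Dk_v$ have norm at most $\|g\|$. Hence $\|k_v\|\le\kappa\|g\|$ and $t_v\|q_v\|\le\sqrt B\|g\|$. Now use $\|q_v\|\ge\|\sigma-v\|\ge\sqrt s/2$.

(c) Put $w=v'-v$ and $\Delta=\|D(k_{v'}-k_v)\|$. Since $f_{v'}(k_{v'})\le0$,
$$f_v(k_{v'})\le\langle w,k_{v'}\rangle\le\langle w,k_v\rangle+\kappa\|w\|\Delta.$$
Parts (a) and (b) give

$$Z_{v'}-Z_v-2t_v\langle w,k_v\rangle\le CM\Delta-\Delta^2.\tag{A.2}$$

For a lower bound, take
$$k=k_v+a\sigma,\qquad a=\frac{\langle w,k_v\rangle}{\langle\sigma-v',\sigma\rangle}.$$
The denominator is at least $s/2$, so $|a|\le CM/\sqrt n$. We have $f_{v'}(k)=f_v(k_v)\le0$, and thus $Z_{v'}\ge Q(k)$. By (A.1) and (2.2),
$$Q(k)=Z_v+2t_v\langle w,k_v\rangle+2t_va\langle w,\sigma\rangle-a^2\|D\sigma\|^2.$$
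The last two terms are $O(M^2)$, by (b), $\kappa\ge1$ and $\|D\sigma\|^2\le Bn$. The left side of (A.2) is therefore at least $-CM^2$. It follows that $\Delta^2\le CM\Delta+CM^2$, so $\Delta\le CM$. Substituting this in (A.2) completes the proof. $\square$
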